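# Mixedness Testing with Few Measurement Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Dharmavarapu, Liu and Yu showed that testing whether an $N$-qubit state is maximally mixed takes $\tilde\Theta(\sqrt{10}^N/\varepsilon^2)$ copies with single-qubit measurements. Their tester, like every tester based on Pauli bases, needs $\Omega(3^N)$ different bases. We ask how many copies are needed when only $K$ product bases may be used, and we determine the exponent for every $K$. One random basis suffices, and its copy complexity is $\tilde\Theta(e^{2N}/\varepsilon^2)$. The same number of copies certifies any target state. For general $K$, the exponent is given by an optimization problem on one qubit. The rate $\sqrt{10}^N$ is reached at a sharp threshold $K=c^N$, where $1.276<c<1.279$. Our testers are non-adaptive, and our lower bounds allow both the bases and the number of shots per basis to be chosen adaptively.

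## 1 Introduction

In *mixedness testing*, we receive $n$ copies of an $N$-qubit state $\rho$. We must decide whether $\rho$ equals $\rho_{\rm mm}=\mathbb I/2^N$ or satisfies $\|\rho-\rho_{\rm mm}\|_1\ge\varepsilon$. If each copy is measured separately, the optimal rate is $\Theta(\sqrt8^N/\varepsilon^2)$ [BCL20, CHLL22]. It is attained by measuring every copy in *one* Haar-random basis. If each qubit is measured separately, the optimal rate is $\tilde\Theta(\sqrt{10}^N/\varepsilon^2)$ [ADLY26].

These rates are fairly close, but the second tester draws $\Theta(N3^N)$ Pauli bases. No tester using Pauli bases can do with far fewer. For $P\in\{X,Y,Z\}^{\otimes N}$, the state $(\mathbb I+\varepsilon P)/2^N$ gives uniform outcomes in all Pauli bases but one, so $3^{N-1}$ bases are necessary whatever the number of copies. This matters because, on many devices, reprogramming a measurement is much slower than repeating it.

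A single qubit can, however, be measured along any axis. This leads to our question.

> How many product bases does mixedness testing need, and how many copies does it cost to use fewer?

### 1.1 Problem Setup

For $v$ in the unit sphere $\mathbb S^2\subset\mathbb R^3$, let $P(v)=v_1X+v_2Y+v_3Z$. A *setting* is a tuple $u\in(\mathbb S^2)^N$. It measures $P(u_j)$ on qubit $j$ and returns $x\in\{\pm1\}^N$.

A *$K$-setting tester* is a randomized algorithm that measures each copy in some setting and uses at most $K$ distinct settings in every run. It must err with probability at most $\delta$ under each hypothesis, with $\delta=1/3$ unless stated otherwise. It is *adaptive* if the setting for a copy may depend on earlier outcomes. In particular, an adaptive tester may return to an earlier setting.

We write $n^*(K)$ for the least number of copies used by an adaptive $K$-setting tester. Throughout, $\varepsilon\le1$, $N$ exceeds a constant that depends only on $\delta$, and $\tilde\Theta$ hides $\mathrm{poly}(N)$ factors.

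### 1.2 Results and Contributions

**Theorem 1 (One Setting).** *Fix $\delta\in(0,1/2)$ and define $z_\delta$ by $\Pr[\mathcal N(0,1)>z_\delta]=\delta/(1-\delta)$. The copy complexity of mixedness testing with one setting is*
$$\tilde\Theta\left(\frac{e^{2N+2z_\delta\sqrt N}}{\varepsilon^2}\right).$$
*In particular, $n^*(1)=\tilde\Theta(e^{2N}/\varepsilon^2)$. The upper bound also holds for testing $\rho=\sigma$ against $\|\rho-\sigma\|_1\ge\varepsilon$, where $\sigma$ is any known state or a second unknown state.*

Since $e^2<8$, this is fewer copies than single-copy tomography needs with arbitrarily many entangled bases.

To state the general tradeoff, call $\theta=(a,A)$ a *profile* if $a\ge0$, $A$ is a real positive semidefinite $3\times3$ matrix, and $a+\operatorname{Tr}A=1$. For $v$ uniform on $\mathbb S^2$, define
$$R_\theta(v)=\sqrt{a^2+(v^\top Av)^2},\qquad \Lambda(p)=\sup_\theta\big(\mathbb E R_\theta(v)^p\big)^{-1/p},$$
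$$F(\kappa)=\sup_{0<p\le1}\Big\{\ln\Lambda(p)-\kappa\Big(\frac1p-1\Big)\Big\}.$$

**Theorem 2 (Settings–Copies Tradeoff).** *There is a constant $\varepsilon_0>0$ such that, uniformly in $K\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$n^*(K)=\frac1{\varepsilon^2}\exp\left(N\,F\Big(\frac{\ln K}N\Big)\pm O(\sqrt N)\right).$$
*The upper bound holds for all $\varepsilon\le1$ and is attained non-adaptively.*

We will see that $\Lambda(1)=\sqrt{10}$. Hence $F(\kappa)\ge\ln\sqrt{10}$, with equality exactly when $\kappa$ is at least
$$\kappa^*=\sup_{0<p<1}\frac{\ln\Lambda(p)-\ln\sqrt{10}}{1/p-1}.$$

**Theorem 3 (Shape of the Tradeoff).**

1. *For $t\in[1/2,1]$, we have $F(t-1-\ln t)=3t-1-\ln t$.*
2. *The threshold satisfies $0.244\le\kappa^*\le0.246$.*
3. *For fixed $\kappa>\kappa^*$ and $K\ge e^{\kappa N}$, a non-adaptive $K$-setting tester uses $O(N^2\log N\cdot\sqrt{10}^N/\varepsilon^2)$ copies. For fixed $\kappa<\kappa^*$, $K\le e^{\kappa N}$ and $\varepsilon\le\varepsilon_0$, every tester needs $e^{\Omega(N)}\sqrt{10}^N/\varepsilon^2$ copies.*

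The table below collects the resulting rates, omitting $1/\varepsilon^2$ and subexponential factors.

| Settings | Pauli bases | Arbitrary product bases (this paper) |
|---|---|---|
| $1$ | impossible | $e^{2N}\approx7.39^N$ |
| $\approx1.075^N$ | impossible | $\approx4.08^N$ |
| $(2/\sqrt e)^N\approx1.213^N$ | impossible | $(2\sqrt e)^N\approx3.30^N$ |
| $1.279^N$ | impossible | $\sqrt{10}^N\approx3.16^N$ |
| $3^N$ | $\sqrt{10}^N$ [ADLY26] | $\sqrt{10}^N$ |

### 1.3 Related Work

**Mixedness testing.** Collective measurements need $\Theta(2^N/\varepsilon^2)$ copies [OW15]. Two-outcome Pauli observables are studied in [Yu23], and deterministic schemes in [LA24]. The closest work is [ADLY26]. We build on its Fourier view of the outcome distribution, its weighted collision statistic and variance calculation, and its use of Levin's work investment strategy [Lev85]. We are not aware of an earlier settings–copies tradeoff for this problem.

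**Settings and shots.** The division of a budget between random local bases and repetitions has been examined, largely numerically, for purity estimation [Bry+19, EVRZ19]. Tomography with few entangled bases is studied in [BKF20, COK26]. The single-setting tomography of [Str+22] uses a four-outcome POVM on each qubit. Our settings are orthonormal bases, so $K<3^N$ of them are never informationally complete.

**Random product vectors.** Meyer, Swartworth and Woodruff [MSW25] observed that one Gaussian Kronecker query decides whether a tensor is zero, whereas a fixed finite alphabet needs exponentially many queries. They also used the exponentially small typical overlap of random product vectors to prove lower bounds. Both phenomena appear here, now with sampling noise. Small-ball estimates for multilinear polynomials are given in [HP24, AFY26]. We need one with the exact exponential rate relative to the Euclidean norm of the coefficients (Lemma 7).

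## 2 Technical Overview

### 2.1 Choosing the Weights after the Basis

The *Pauli influence* of [ADLY26] gives weight $3^{|S|}$ to the squared Fourier coefficient at $S$. This corrects the average visibility of that coefficient. With few settings, the rare bases that dominate the average are never drawn, and the best weights depend on the state and the basis.

We therefore scan over *all* product weights, which costs a factor $O(N\log N)$ in copies. The analysis can then choose the weights greedily, one qubit at a time. Each qubit multiplies the signal by exactly $R_\theta(u_j)$, for a profile $\theta$ determined by the earlier qubits.

### 2.2 Hiding the Axes

Every profile also defines a hard instance. We perturb $\rho_{\rm mm}$ by a Gaussian matrix whose Pauli coefficients have covariance $(a\oplus A)^{\otimes N}$, and rotate each qubit at random. We show that an adaptive tester learns almost nothing until the sum of $\prod_jR_\theta(u_j)$ over its copies, measured in the hidden frames, is about $1/\varepsilon^2$. A $p$-th moment bound on this sum gives the same function $F$ as the algorithm.

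### 2.3 Why $e^2$?

A coordinate of a random point of $\mathbb S^2$ has absolute value $U$ uniform on $[0,1]$. A random setting thus retains a fraction $\prod_jU_j^2$ of the squared coefficient of $Z^{\otimes N}$. The mean of this product is $3^{-N}$, but its typical value is $e^{-2N}$, because $\mathbb E\ln U=-1$. Theorem 1 says that no state is substantially harder to detect. With many settings, the hardest profile becomes $(\frac1{10},\frac3{10}I)$, which puts its mass on Pauli weight $9N/10$, as in [ADLY26].

## 3 Preliminaries

### 3.1 Fourier Expansion of the Outcomes

Let $\Delta=\rho-\sigma$, with $\sigma=\rho_{\rm mm}$ by default. For a Pauli string $Q$, put $\alpha_Q=\operatorname{Tr}[\Delta Q]$. For $S\subseteq[N]$, let $P_u^S$ act as $P(u_j)$ on each $j\in S$ and as the identity elsewhere, and put $\alpha_u(S)=\operatorname{Tr}[\Delta P_u^S]$. The Cauchy–Schwarz and Bessel inequalities give
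$$\|\Delta\|_1\le\|\alpha\|_2,\qquad\|\alpha_u\|_2\le\|\alpha\|_2.\tag{1}$$
When $\rho$ is measured in setting $u$, the parity $\chi_S(x)=\prod_{j\in S}x_j$ has mean $\operatorname{Tr}[\rho P_u^S]$.

### 3.2 Probabilistic Tools

We write $\xi\ge_{\rm icv}\xi'$ if $\mathbb Eh(\xi)\ge\mathbb Eh(\xi')$ for every nondecreasing concave $h$. Equivalently, the quantile function of $\xi$ has at least as large an integral as that of $\xi'$ over every interval $[0,t]$ [SS07, Section 4.A].

We use two inequalities for a martingale $(M_t)$ with $M_0=0$.

* If $M$ is real, with predictable quadratic variation $\langle M\rangle$, then $\Pr[\exists t:M_t\ge x+y\langle M\rangle_t]\le1/(1+xy)$ for $x,y>0$ [DS65].
* If $M$ takes values in a Hilbert space and $\sum_t\|M_t-M_{t-1}\|^2\le b^2$ almost surely, then for $r\ge2$,
$$\big(\mathbb E\max_t\|M_t\|^r\big)^{1/r}\le rb.\tag{2}$$
This combines Burkholder's square function inequality [Bur88] with Doob's inequality.

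### 3.3 Inequalities for One Qubit

For a profile with $a<1$, set $b=a/(1-a)$ and $w=v^\top Av/(1-a)$. Then $0\le w\le1$, $\mathbb Ew=1/3$, and $R_\theta=\sqrt{b^2+w^2}/(1+b)$.

For $0<p\le1$ and $0\le s\le1$, let $\psi_{p,s}(x)$ equal $x^p$ for $x\ge s$, and equal the tangent line $s^p(1-p+px/s)$ for $x<s$. This function is increasing and concave.

**Lemma 4.** $\ \psi_{p,s}(w)\ge_{\rm icv}\big(1+\tfrac43p(1-p)s^{p+1/2}\big)U^{2p}$.

*Proof.* In an eigenbasis of $A$, $w$ is a convex combination of $v_1^2,v_2^2,v_3^2$, each distributed as $U^2$. By concavity, $\psi_{p,s}(w)\ge_{\rm icv}\psi_{p,s}(U^2)$.

The function $\psi_{p,s}(y^2)-y^{2p}$ is nonnegative and nonincreasing on $[0,1]$, with integral $\frac43p(1-p)s^{p+1/2}/(1+2p)$. Its integral over $[0,t]$ is therefore at least a fraction $t\ge t^{1+2p}$ of this number. Since $\int_0^ty^{2p}dy=t^{1+2p}/(1+2p)$, the quantile criterion applies. ∎

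**Lemma 5.** *Every profile satisfies $\max(a,v^\top Av)^{1/4}\ge_{\rm icv}U^{1/2}$ and $R_\theta^{1/2}\ge_{\rm icv}U$.*

*Proof.* For the first claim, if $a\ge1/2$ then the left side is at least $2/3=\mathbb EU^{1/2}$, and Jensen's inequality applies. Otherwise $b<1$ and $\max(b,w)^{1/4}\ge\psi_{1/4,b}(w)$. Now use Lemma 4 and $1+b^{3/4}/4\ge(1+b)^{1/4}$.

For the second claim, Jensen's inequality handles $a\ge1/4$. Otherwise put $s=3b/2\le1$. Since $(\frac{1+y}2)^4\le\frac14+y^2$ on $[0,1]$, we have $(b^2+w^2)^{1/4}\ge\psi_{1/2,s}(w)$. Now use Lemma 4 and $1+b/2\ge(1+b)^{1/2}$. ∎

Let $\lambda(p)=(1+2p)^{1/p}$. A profile with $a=0$ and $A$ of rank one has $R_\theta=U^2$, so $\Lambda\ge\lambda$. Applying Lemma 5 with $h(x)=x^{2p}$ gives
$$\Lambda(p)=\lambda(p)\quad\text{for }p\le1/2.\tag{3}$$
As $\Lambda$ is nonincreasing, $\Lambda\le e^2$ and $F(0)=2$. Also $\mathbb ER_\theta\ge\sqrt{a^2+(1-a)^2/9}\ge1/\sqrt{10}$, with equality at $(\frac1{10},\frac3{10}I)$. Thus $\Lambda(1)=\sqrt{10}$.

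Finally, $\ln\lambda(p)\ge2-2p$ gives $F(\kappa)\ge2-2\sqrt{2\kappa}$. Since $F$ is convex and nonincreasing, its slope at $\kappa$ has absolute value at most $(F(0)-F(\kappa))/\kappa\le2\sqrt{2/\kappa}$. Integrating,
$$|F(\kappa)-F(\kappa')|\le6\,|\sqrt\kappa-\sqrt{\kappa'}|.\tag{4}$$

## 4 Algorithms for Mixedness Testing with Few Settings

A *product weight* is a function $c(S)=\prod_jc_j(\mathbf 1\{j\in S\})$, where $c_j=(c_j(0),c_j(1))\in\mathbb R^2_{\ge0}$. The *product influence* of a setting is
$$\Phi(u)=\max_{\|c_1\|_2=\dots=\|c_N\|_2=1}\ \sum_Sc(S)\,\alpha_u(S)^2.$$
The choice $c_j=(1,3)/\sqrt{10}$ gives the Pauli influence divided by $\sqrt{10}^N$.

**Lemma 6 (Greedy Weights).** *Let $\Delta\ne0$. There are profiles $\theta_j$, each depending only on $\Delta,u_1,\dots,u_{j-1}$, such that for almost every $u$,*
$$\Phi(u)\ge V(u)\|\alpha\|_2^2,\qquad\text{where }V(u)=\prod_jR_{\theta_j}(u_j)\le1.$$
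*There are also profiles $(a_j,A_j)$, with the same dependence, such that*
$$\max_S\alpha_u(S)^2\ge\|\alpha\|_2^2\prod_j\max(a_j,u_j^\top A_ju_j).$$

*Proof.* Once $c_1,\dots,c_j$ are chosen, let $c^{(j)}$ be their product weight on subsets of $[j]$, and put
$$\Phi_j=\sum_{S\subseteq[j]}c^{(j)}(S)\sum_{Q}\operatorname{Tr}\big[\Delta\,(P_u^S\otimes Q)\big]^2.$$
Here $P_u^S$ acts on the first $j$ qubits, and $Q$ ranges over Pauli strings on the others. Thus $\Phi_0=\|\alpha\|_2^2$ and $\Phi_N=\sum_Sc(S)\alpha_u(S)^2$.

Let $a'$ be the sum of the terms of $\Phi_{j-1}$ that have the identity on qubit $j$. Group the remaining traces into vectors $y\in\mathbb R^3$ whose entries differ only in having $X$, $Y$ or $Z$ on qubit $j$. Let $A'=\sum c^{(j-1)}(S)\,yy^\top$, summed over these groups. Then
$$\Phi_{j-1}=a'+\operatorname{Tr}A',\qquad\Phi_j=c_j(0)\,a'+c_j(1)\,u_j^\top A'u_j.$$
Put $\theta_j=(a',A')/\Phi_{j-1}$ and take $c_j$ to be the unit vector along $(a',u_j^\top A'u_j)$. This gives $\Phi_j=\Phi_{j-1}R_{\theta_j}(u_j)$, which is almost surely positive. For the second statement, take the better of $(1,0)$ and $(0,1)$ at each step. ∎

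### 4.1 One Setting

Let $\Gamma$ be a sum of $N$ independent standard exponential variables, so that $e^{-\Gamma}$ is distributed as $U_1\cdots U_N$.

**Lemma 7 (Small-Ball Bound).** *Let $\Delta\ne0$, let $u$ be uniform, and put $M=\max_S|\alpha_u(S)|/\|\alpha\|_2$. For $t>0$ and $0<r<1$,*
$$\Pr[M\le r^2t]\le\frac{\Pr[e^{-\Gamma}\le t]}{1-r}.$$

*Proof.* Lemma 6 bounds $M^{1/2}$ below by $\prod_j\max(a_j,u_j^\top A_ju_j)^{1/4}$. Replace the factors by independent copies of $U^{1/2}$, from the last to the first, each time applying Lemma 5 conditionally on the other variables. This shows $M^{1/2}\ge_{\rm icv}e^{-\Gamma/2}$. Therefore
$$(1-r)\Pr[M\le r^2t]\le\mathbb E\big(1-\sqrt{M/t}\big)_+\le\mathbb E\big(1-\sqrt{e^{-\Gamma}/t}\big)_+\le\Pr[e^{-\Gamma}\le t].\qquad∎$$

Put $\gamma=\delta/(1-\delta)$ and $t_\pm=\exp(-N-z_\delta\sqrt N\pm C_\delta)$. For a large enough constant $C_\delta$, the Berry–Esseen theorem gives
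$$\Pr[e^{-\Gamma}\le t_-]\le\gamma-N^{-1/2},\qquad\Pr[e^{-\Gamma}\le t_+]\ge\gamma+N^{-1/2}.\tag{5}$$

*Proof of the upper bound in Theorem 1.* Draw a uniform $u$ and put $\tau=\varepsilon t_-/N^2$. By Hoeffding's inequality, $O(N/\tau^2)$ copies estimate all $2^N$ numbers $\alpha_u(S)$ within $\tau/3$, except with probability $1/N$. If $\sigma$ is unknown, we measure it in the same setting.

Reject if some estimate exceeds $\tau/2$ in absolute value. Otherwise reject with probability $\delta-1/N$. When $\rho=\sigma$, the error is at most $\delta$. When the states are $\varepsilon$-far, (1), (5) and Lemma 7 with $r=1/N$ bound the acceptance probability by
$$\big(\gamma-N^{-1/2}+O(1/N)\big)(1-\delta+1/N)\le\delta.\qquad∎$$

### 4.2 Detecting Product Influence

Let $\mathcal C$ be the set of product weights with $c_j\in\{0,\frac1N,\dots,1\}^2$ and $\|c_j\|_2\le1+\sqrt2/N$ for all $j$. Then $|\mathcal C|\le(N+1)^{2N}$, and each $c\in\mathcal C$ has $\sum_Sc(S)^2\le e^{2\sqrt2}<17$.

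**Algorithm 1: ProductCheck$(u,\tau,\delta)$.**

1. Put $m=\lceil200/\tau\rceil$. Collect $O(\log(|\mathcal C|/\delta))$ batches, each consisting of outcomes $x^{(1)},\dots,x^{(m)},y^{(1)},\dots,y^{(m)}$ in setting $u$.
2. For every batch and every $c\in\mathcal C$, compute
$$W_c=\frac1{m^2}\sum_{i,j}\sum_{S\ne\emptyset}c(S)\,\chi_S(x^{(i)})\chi_S(y^{(j)}).$$
3. Return YES if, for some $c$, the median of $W_c$ over the batches is at least $\tau/2$.

**Lemma 8.** *For $\tau\le1$, ProductCheck uses $O((N\log N+\log\frac1\delta)/\tau)$ copies. It returns YES with probability at most $\delta$ if $\rho=\rho_{\rm mm}$, and with probability at least $1-\delta$ if $\Phi(u)\ge\tau\max(1,\|\alpha_u\|_2^2)$.*

*Proof.* Under $\rho_{\rm mm}$, each $W_c$ has mean zero and variance at most $17/m^2$. It reaches $\tau/2$ with probability less than $1/4$. Taking medians and a union bound over $\mathcal C$ proves the first guarantee.

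For the second, round the entries of a maximizing weight upward. This gives $c\in\mathcal C$ with $\mu:=\mathbb EW_c\ge\Phi(u)$. Write $\hat r(S)=\mathbb E\chi_S(x)$, so $\hat r(\emptyset)=1$ and $\hat r(S)=\alpha_u(S)$ otherwise. The second moment of the $(i,j)$ summand is
$$\zeta=\sum_{S,S'\ne\emptyset}c(S)c(S')\hat r(S\triangle S')^2\le17(1+\|\alpha_u\|_2^2)\le34(\mu/\tau)^2.$$
The first inequality is Cauchy–Schwarz for each fixed value of $S\triangle S'$. Two summands sharing exactly one sample have expected product
$$\sum_{S,S'\ne\emptyset}c(S)c(S')\hat r(S)\hat r(S')\hat r(S\triangle S')\le\mu\sqrt\zeta.$$
Hence $\operatorname{Var}W_c\le2\mu\sqrt\zeta/m+\zeta/m^2\le\mu^2/16$. So $W_c\ge\mu/2\ge\tau/2$ with probability at least $3/4$, and the median amplifies this. ∎

### 4.3 Many Settings

**Algorithm 2: Mixedness tester with parameter $T$.** For $i=1,\dots,\min(K,\lfloor8T\rfloor)$, draw an independent uniform setting $u^{(i)}$ and run ProductCheck$\big(u^{(i)},\frac{i\varepsilon^2}{8T},\frac1{20i^2}\big)$. Reject if any call returns YES.

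The $i$-th setting receives a share of the copies roughly proportional to $1/i$. If $\ln T=O(N)$, the total is $O(N^2\log N\cdot T/\varepsilon^2)$.

The analysis is a change of measure. It follows the principle that about $e^{\rm KL}$ samples from one distribution contain a typical sample from another [CD18].

**Lemma 9.** *Suppose that for each $\varepsilon$-far $\rho$ there is a probability density $f$, with respect to the uniform measure on settings, under which $\mathcal E=\{8f\le K,\ f\le TV\}$ has probability at least $1/2$. Then Algorithm 2 errs with probability at most $1/3$.*

*Proof.* The error under $\rho_{\rm mm}$ is at most $\sum_i1/(20i^2)<1/3$.

For a far state, call $i$ *good* if $u^{(i)}\in\mathcal E$ and $8f(u^{(i)})\ge i$. On $\mathcal E$ we have $8f\le\min(K,8T)$, so the expected number of good indices is $\mathbb E[\mathbf 1_{\mathcal E}\lfloor8f\rfloor]\ge8\cdot\frac12-1=3$. By independence, a good index exists with probability at least $1-e^{-3}$.

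A good index has $V(u^{(i)})\ge i/(8T)$. By (1), $\|\alpha\|_2^2\ge\varepsilon^2\max(1,\|\alpha_u\|_2^2)$. Lemmas 6 and 8 show that its call returns YES with probability at least $19/20$. ∎

**Lemma 10 (Tilting the Axes).** *There is a constant $C$ such that for every $k>0$ and $\Delta\ne0$, there is a density $f$ under which each of the following holds with probability at least $3/4$.*

1. $\ln f\le kN+C\sqrt{kN}$.
2. $\ln(f/V)\le NF(k)+C\sqrt N$.
3. *If $k>\kappa^*$, then $\ln(f/V)\le N\ln\sqrt{10}+C/(k-\kappa^*)$.*

*Proof.* Given $u_1,\dots,u_{j-1}$, write $R=R_{\theta_j}$ and draw $u_j$ with density $f_j=R^p/\mathbb ER^p$. The KL divergence of this density from the uniform one is continuous in $p$ and vanishes at $p=0$. Take the largest $p=p_j\le1$ for which it is at most $k$. The divergence then equals $k$ unless $p_j=1$. Set $f=\prod_jf_j$. Below, $\mathbb E_f$ and $\operatorname{Var}_f$ are conditional on $u_1,\dots,u_{j-1}$.

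Since $R\le1$, we have $f_j\le1/\mathbb ER\le\sqrt{10}$. On $[0,\sqrt{10}]$, $x\ln^2x=O(x\ln x-x+1)$. Hence $\mathbb E_f\ln f_j\le k$ and $\operatorname{Var}_f\ln f_j=O(k)$. Chebyshev's inequality for the centered sum, which is a martingale, proves item 1.

For the other items, use the identity
$$\ln(f_j/R)=-\tfrac1p\ln\mathbb ER^p-\big(\tfrac1p-1\big)\ln f_j.$$
It gives
$$\mathbb E_f\ln(f_j/R)\le\ln\Lambda(p_j)-k\big(\tfrac1{p_j}-1\big).\tag{6}$$
Either $a$ or an eigenvalue of $A$ is at least $1/4$, so $R(v)\ge\langle v,e\rangle^2/4$ for some unit vector $e$. Together with $f_j\le\sqrt{10}$, this bounds $\operatorname{Var}_f\ln R$ by a constant $C'$. Thus $\operatorname{Var}_f\ln(f_j/R)\le C'(1-p_j)^2$.

The right side of (6) is at most $F(k)$, so Chebyshev's inequality proves item 2. If $k>\kappa^*$, it is also at most $\ln\sqrt{10}-(k-\kappa^*)(1-p_j)$. Writing $M$ for the martingale part of $\ln(f/V)$, we obtain
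$$\ln(f/V)\le N\ln\sqrt{10}+M_N-\frac{k-\kappa^*}{C'}\langle M\rangle_N.$$
Item 3 follows from the inequality of [DS65]. ∎

*Proof of the upper bounds in Theorems 2 and 3.* If $\sqrt{\ln K}\le C+2$, use Theorem 1 and (4). Otherwise define $k$ by $\sqrt{kN}=\sqrt{\ln K}-(C+2)$. Item 1 of Lemma 10 then implies $8f\le K$. With item 2, Lemma 9 applies for
$$\ln T=NF(k)+C\sqrt N\le NF\Big(\frac{\ln K}N\Big)+O(\sqrt N),$$
where we used (4). If $K\ge e^{\kappa N}$ for a fixed $\kappa>\kappa^*$, then $k\ge\kappa-o(1)$, and item 3 allows $T=O(\sqrt{10}^N)$. ∎

## 5 Mixedness Testing Lower Bounds

### 5.1 One Setting

*Proof of the lower bound in Theorem 1.* Let $\rho_v=(\mathbb I+\varepsilon\bigotimes_jP(v_j))/2^N$, with independent uniform $v_j\in\mathbb S^2$. This state is $\varepsilon$-far from $\rho_{\rm mm}$.

The tester's random seed determines its only setting $u$. The outcome distribution is $2^{-N}\big(1+\varepsilon\prod_j\langle u_j,v_j\rangle\,\chi_{[N]}(x)\big)$. The variable $\prod_j|\langle u_j,v_j\rangle|$ is distributed as $e^{-\Gamma}$ and is independent of the seed.

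Suppose $n\le(N\varepsilon t_+)^{-2}$. When this variable is at most $t_+$, Pinsker's inequality puts the $n$ outcomes within total variation $1/N$ of uniform. By (5), a tester that accepts $\rho_{\rm mm}$ with probability $1-\delta$ accepts $\rho_v$ with average probability at least $(\gamma+N^{-1/2})(1-\delta-1/N)>\delta$. ∎

### 5.2 Hard-Instance Construction

Fix a profile $\theta=(a,A)$ and let $m=\lceil\log_2N\rceil$. For $j\le N-m$, put $(a_j,A_j)=(a,O_jAO_j^\top)$, with independent uniform $O_j\in SO(3)$. For the last $m$ qubits, put $(a_j,A_j)=(\frac14,\frac14I)$. These qubits serve only to control the operator norm.

Let $\Sigma=\bigotimes_j(a_j\oplus A_j)$. It has trace one and is indexed by Pauli strings. For $g\in\mathbb R^{4^N}$ and a setting $u$, define
$$H(g)=\sum_{Q\ne\mathbb I}(\Sigma^{1/2}g)_Q\,Q,\qquad R(u)=\prod_jR_{(a_j,A_j)}(u_j).$$

**Lemma 11.** *There is a constant $C_0\ge1$ such that the following hold for all profiles and rotations. First, $\|H(g)\|_{\rm op}\le\|g\|_2$. Second, for standard Gaussian $g$,*
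$$\Pr\big[\|H\|_{\rm op}\ge C_0\big]\le e^{-4N},\qquad\Pr\big[2^{-N}\operatorname{Tr}H^2<\tfrac12\big]=O(N^{-2}).$$

*Proof.* Conjugating by a local unitary and rotating $g$, we may assume that $\Sigma$ is diagonal. The first claim is then Cauchy–Schwarz. The variable $2^{-N}\operatorname{Tr}H^2$ has mean at least $1-4^{-m}$ and variance at most $2\operatorname{Tr}\Sigma^2\le2\cdot4^{-m}$. This proves the last claim.

Let $H_0$ be $H$ with the identity term restored, so that $\|H\|_{\rm op}\le2\|H_0\|_{\rm op}$. Wick's formula writes $\mathbb E\operatorname{Tr}H_0^{2N}$ as a sum over pairings. Each term is the expected trace of a word in $N$ independent Pauli strings, each occurring twice, drawn from the product distribution $\operatorname{diag}\Sigma$.

This expectation factors. The first $N-m$ qubits contribute at most $2^{N-m}$ in absolute value. The last $m$ contribute the corresponding Wick term of the GUE matrix $\mathsf G=2^{-m}\sum_Qg_QQ$ on $m$ qubits. That term is a power of $2^m$, and hence positive. Therefore $\mathbb E\operatorname{Tr}H_0^{2N}\le2^N\,\mathbb E\|\mathsf G\|_{\rm op}^{2N}$.

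The norm $\|\mathsf G\|_{\rm op}$ has mean $O(1)$ [Ver18, Section 4.4] and is a $2^{-m/2}$-Lipschitz function of its Gaussian coefficients. Since $2^m\ge N$, Gaussian concentration bounds its $2N$-th moment by $O(1)^N$. Markov's inequality finishes the proof. ∎

Put $\phi(g)=\min\{1,(2-\|H(g)\|_{\rm op}/C_0)_+\}$. Let $\pi$ be the standard Gaussian measure reweighted by $\phi^2$. The function $\phi$ is $1$-Lipschitz and equals $1$ when $\|H\|_{\rm op}\le C_0$. Thus $\pi$ is within total variation $o(1)$ of the Gaussian, and
$$\mathbb E_\pi\big[\|\nabla\phi\|^2/\phi^2\big]\le2e^{-4N}.\tag{7}$$

Let $\varepsilon_0=1/(16C_0^2)$ and $\eta=4C_0\varepsilon$. The hard instance is
$$\rho_g=\frac{\mathbb I+\eta H(g)}{2^N},\qquad g\sim\pi.$$
For $\varepsilon\le\varepsilon_0$ we have $\eta\|H\|_{\rm op}\le1/2$, so $\rho_g$ is a state. Since $\|H\|_1\ge\operatorname{Tr}H^2/\|H\|_{\rm op}$, it is $\varepsilon$-far from $\rho_{\rm mm}$ with probability $1-o(1)$.

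### 5.3 Adaptive Testers

Let $u^t$ be the setting used on copy $t$. We call $\sum_tR(u^t)$ the *exposure* of a run, and put $W_0=1/(\eta^2N^3)$.

As in [ACLST22, ADLY26], we bound the divergence through the posterior mean of the perturbation. We then express this mean through the score, by the integration by parts behind the van Trees inequality [GL95]. The score can be controlled for all settings at once, which handles adaptivity.

**Lemma 12 (Small Exposure Reveals Little).** *Suppose $n\eta^2\le e^{3N}$. Fix the rotations and the tester's seed, and stop the tester just before its exposure would exceed $W_0$. The KL divergence between the stopped transcripts under $g\sim\pi$ and under $\rho_{\rm mm}$ is $O(N^{-2})$.*

*Proof.* Let $B_u$ be the matrix $\big(\bigotimes_j(1\oplus u_j^\top)\big)\Sigma^{1/2}$, whose rows are indexed by $S\subseteq[N]$, with the row $S=\emptyset$ deleted. Outcome $x$ in setting $u$ has probability
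$$2^{-N}\big(1+\eta\langle\xi_{u,x},g\rangle\big),\qquad\xi_{u,x}=B_u^\top(\chi_S(x))_{S\ne\emptyset},$$
and $|\eta\langle\xi_{u,x},g\rangle|\le1/2$ on the support of $\pi$.

The matrix $B_uB_{u'}^\top$ is diagonal, with entries $\prod_{j\notin S}a_j\prod_{j\in S}u_j^\top A_ju'_j$. Hence $\|B_u\|_{\rm op}\le1$ and $\|\xi_{u,x}\|\le1$. For *every* outcome $x$, two applications of Cauchy–Schwarz give
$$\|B_u\xi_{u',x}\|^2\le\prod_j\big(a_j^2+(u_j^\top A_ju_j')^2\big)\le R(u)R(u').\tag{8}$$

**Reduction to the score.** Let $\tau\le n$ be the number of copies measured. Both $u^t$ and the event $\{t\le\tau\}$ are determined by the earlier outcomes $x^{<t}$. Below, expectations are over $g\sim\pi$ and the resulting transcript. The chain rule, the bound ${\rm KL}\le\chi^2$ and Parseval's identity give
$${\rm KL}\le\eta^2\,\mathbb E\sum_{t\le\tau}\big\|B_{u^t}\mathbb E[g\mid x^{<t}]\big\|^2.$$
The gradient in $g$ of the log-likelihood is
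$$G_t=\sum_{s\le\min(t,\tau)}\frac{\eta\,\xi_{u^s,x^s}}{1+\eta\langle\xi_{u^s,x^s},g\rangle}.$$
Gaussian integration by parts gives $\mathbb E[g\mid x^{<t}]=\mathbb E[G_{t-1}+2\nabla\phi/\phi\mid x^{<t}]$. By Jensen's inequality and (7),
$${\rm KL}\le2\eta^2\,\mathbb E\sum_{t\le\tau}\|B_{u^t}G_{t-1}\|^2+16n\eta^2e^{-4N}.\tag{9}$$

**A bound uniform in the setting.** Given $g$, the process $G_t$ is a martingale, because $\sum_x\xi_{u,x}=0$. In particular, $\mathbb E\|G_t\|^2\le4\eta^2n$. For a fixed $u$, (8) bounds the sum of the squared increments of $B_uG_t$ by $4\eta^2W_0R(u)$.

Put $h=e^{-4N}$, and let $\mathcal U$ be an $h$-net of the settings in the metric $\sum_j\|u_j-u_j'\|$, with $\ln|\mathcal U|=O(N^2)$. Define
$$J=\max_{u\in\mathcal U}\max_t\frac{\|B_uG_t\|^2}{R(u)},$$
with $0/0=0$. Applying (2) with $r=\ln|\mathcal U|$ and summing $r$-th moments over the net gives
$$\mathbb EJ\le|\mathcal U|^{2/r}\cdot4r^2\eta^2W_0=O(N).$$

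In this metric, $u\mapsto B_u$ is $1$-Lipschitz in operator norm and $R$ is $2$-Lipschitz. So, simultaneously for all $u$ and $t$,
$$\|B_uG_t\|^2\le2J\,(R(u)+2h)+2h^2\|G_t\|^2.$$
Substituting into (9),
$${\rm KL}\le4\eta^2(W_0+2nh)\,\mathbb EJ+16n^2\eta^4h^2+16n\eta^2e^{-4N}=O(N^{-2}).\qquad∎$$

*Proof of the lower bounds in Theorems 2 and 3.* Since $F\le2$, we may assume $n\eta^2\le e^{3N}$. Let $W$ be the exposure of the full run of a correct tester. Write $\Pr_0$ and $\Pr_1$ for probabilities under $\rho_{\rm mm}$ and under the hard instance. Both include the random rotations.

The stopped transcript determines the event $\{\text{accept},\ W\le W_0\}$. Lemma 12 and Pinsker's inequality give
$$\tfrac13+o(1)\ge\Pr_1[\text{accept},\,W\le W_0]\ge\tfrac23-\Pr_0[W>W_0]-o(1).$$
Hence $\Pr_0[W>W_0]\ge1/4$.

Under $\rho_{\rm mm}$, the distinct settings $u^{(i)}$ and their shot counts $n_i$ are independent of the rotations. For $0<p\le1$, subadditivity and concavity of $x^p$ give
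$$\mathbb E_0W^p\le\mathbb E_0\sum_{i\le K}n_i^pR(u^{(i)})^p\le K^{1-p}n^p\,(\mathbb ER_\theta^p)^{N-m}.$$
By Markov's inequality,
$$n\ge\frac{W_0}4\,(4K)^{1-1/p}\,(\mathbb ER_\theta^p)^{-(N-m)/p}.$$
Take the supremum over $\theta$ and $p$, and use $\Lambda(p)^m\le e^{2m}=O(N^3)$. This yields
$$n=\Omega\left(\frac1{N^6\varepsilon^2}\exp\Big(NF\Big(\frac{\ln4K}N\Big)\Big)\right).$$
By (4), this proves the lower bound in Theorem 2. The lower bound in Theorem 3 follows because $F(\kappa)>\ln\sqrt{10}$ for $\kappa<\kappa^*$. ∎

Items 1 and 2 of Theorem 3 concern only the function $F$. They are proved in Appendix A.

## Conclusion

We have determined the exponential rate of mixedness testing for every budget of product bases. Three questions remain.

**Sharper bounds and running time.** For intermediate $K$, our bounds differ by a factor $e^{O(\sqrt N)}$. We have no closed form for $F$ between $\ln2-\frac12$ and $\kappa^*$. The scan in ProductCheck also takes time $2^{O(N\log N)}$, and it would be useful to reduce this to $2^{O(N)}$.

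**Other targets.** With one setting, no target state is harder than $\rho_{\rm mm}$, up to polynomial factors. We do not know for how large a $K$ this remains true.

**Non-projective settings.** One could count distinct product POVMs in place of bases. A POVM can spread its sensitivity over several axes, so its tradeoff should be different.

## Appendix A: Evaluating the One-Qubit Formula

Write $q=1/p$ and $f(q)=\ln\lambda(p)=q\ln(1+2/q)$. Then
$$f'(q)=\ln\Big(1+\frac2q\Big)-\frac2{q+2},\qquad f''(q)=-\frac4{q(q+2)^2}.$$
By (3), it remains to bound $\Lambda$ on $(1/2,1)$.

**Lemma 13.** *For $1/2<p<1$,*
$$\ln\Lambda(p)\le\max\big\{\ln\sqrt{10}+0.232(q-1),\ f(q)+L(p)\big\},$$
*where $L(p)\le0.03625$. For $p\le0.91$ we also have*
$$L(p)\le\ell(p):=\max_{0\le b\le1}\big(b-2b^{p+1/2}\big)=\frac{2p-1}{2p+1}(2p+1)^{-2/(2p-1)}.$$

*Proof.* Put $c=10/49$ and $\beta=\sqrt{c(1-p)}$. We first show that
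$$(1-p+py)^{2/p}\le\beta^2+y^2\quad\text{for }y\in[0,1].\tag{10}$$
Regard the left side as a function $G(q)$, so $G(1)=y^2$. Writing $G=e^{-2s}$,
$$G'(q)=2e^{-2s}\big(e^{s/q}-1-s/q\big)\le\frac{2e^{-2s}(e^s-1-s)}{q^2}.\tag{11}$$
The last numerator is maximized at the positive root $s_0$ of $e^s=1+2s$, where it equals $2s_0/(1+2s_0)^2$. Since $s_0>5/4$, this is less than $c$. Integrating from $1$ to $q$ proves (10).

Now fix a profile, with $b$ and $w$ as in Section 3.3. The case $a=1$ is trivial.

*Case $b\ge\beta$.* By (10),
$$(b^2+w^2)^{p/2}\ge\big(b^2-\beta^2+(1-p+pw)^{2/p}\big)^{p/2}.$$
The right side is the $\ell_{2/p}$ norm of an affine function of $w$, so it is convex. Put $\omega=(1-2p/3)^{2/p}-\beta^2$. We check below that $\omega>0$, so Jensen's inequality gives
$$(\mathbb ER_\theta^p)^{2/p}\ge\frac{b^2+\omega}{(1+b)^2}\ge\frac\omega{1+\omega}.$$
For $y=1/3$ and $q\in[1,2]$, we have $s\in[0.81,1.1]$. The identity in (11) then gives $q^2G'(q)\ge(se^{-s})^2(1+s/6)\ge0.147$. Thus $\omega\ge\frac19-0.0571(1-p)$, and $1+1/\omega\le10(1+0.464(q-1))$. This yields the first term of the maximum.

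*Case $b\le\beta$.* By (10), $(b^2+w^2)^{p/2}\ge\psi_{p,b/\beta}(w)$. Lemma 4 and the inequality $(1+pz)^{1/p}\ge1+z$ yield the second term, with
$$L(p)=\max_{0\le b\le\beta}\ln\frac{1+b}{1+\frac43(1-p)(b/\beta)^{p+1/2}}.$$
The denominator is at least $1+\frac{98}{15}b^2$. Hence $L(p)\le\ln\frac{1+\sqrt{113/98}}2<0.03625$.

The coefficient of $b^{p+1/2}$ in the denominator is $\frac43(1-p)\beta^{-p-1/2}$. With $x=1-p\le1/2$, its logarithm is $(\frac14+\frac x2)\ln x$ plus an affine function, and so is concave. The coefficient exceeds $2$ at $p=1/2$ and at $p=0.91$, and therefore between them. This gives $L\le\ell$ on that range. ∎

*Proof of Theorem 3, item 2.* Taking $p=0.6$ gives $\kappa^*\ge\frac32\big(f(5/3)-\ln\sqrt{10}\big)>0.244$.

For the upper bound, let $D=\ln\sqrt{10}+0.246(q-1)-f(q)$, a convex function of $q$. At $q=1.65$ its value exceeds $0.00117$ and its derivative lies in $(-10^{-5},0)$. At $q=2$ its derivative is positive. Thus $D\ge0.0011$ for all $q\ge1$, which handles $p\le1/2$ by (3).

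By Lemma 13, it remains to check $L\le D$ on $(1/2,1)$. The function $\ell$ increases with $p$, and so does $D$ for $p\ge2/3$. Evaluating at the endpoints gives the following bounds.

| Range of $p$ | $L\le$ | $D\ge$ |
|---|---|---|
| $(1/2,\,2/3]$ | 0.0009 | 0.0011 |
| $[2/3,\,0.7]$ | 0.0021 | 0.0033 |
| $[0.7,\,0.75]$ | 0.0052 | 0.0060 |
| $[0.75,\,0.8]$ | 0.0096 | 0.0115 |
| $[0.8,\,0.85]$ | 0.0152 | 0.0183 |
| $[0.85,\,0.91]$ | 0.0233 | 0.0261 |
| $[0.91,\,1)$ | 0.03625 | 0.0363 |

Hence $\kappa^*\le0.246$. ∎

*Proof of Theorem 3, item 1.* Let $\kappa_1=f'(2)=\ln2-\frac12$. We claim that
$$\ln\Lambda(p)\le\ln4-\kappa_1(2-q)\quad\text{for }1\le q\le2.\tag{12}$$
For $q\le4/3$, this follows from $\ln\Lambda(p)\le\ln\sqrt{10}+0.246(q-1)$. For $4/3\le q<2$, use Lemma 13. Its first term satisfies (12), as one checks at $q=1$ and $q=2$. For its second term, put $x=2p-1\le1/2$. Then
$$\ell(p)\le\frac x2\,4^{-1/x}\le\frac{x^2}{16}\le\frac{(2-q)^2}{16}.$$
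Since $f''\le-1/8$ on $[1,2]$, we have $f(q)\le\ln4-\kappa_1(2-q)-(2-q)^2/16$. This proves (12).

For $\kappa\le\kappa_1$, (12) shows that no $p>1/2$ beats $p=1/2$ in the definition of $F$. By (3),
$$F(\kappa)=\sup_{q\ge2}\{f(q)-\kappa(q-1)\}.$$
For $\kappa=t-1-\ln t$ with $t\in[1/2,1)$, this concave function is maximized at $q=2t/(1-t)$, where it equals $\kappa+2t$. The case $t=1$ is $F(0)=2$. ∎
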